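# Counterfactuals without Action: The Exact Depth of Partial Abduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactuals in a structural causal model are computed by abduction, action and prediction, and the action step rewrites the model's equations. To decompose spurious effects, Plečko and Bareinboim introduced *partial abduction*, which leaves the equations alone and shields some exogenous variables from the evidence. We ask whether this operation can replace the action step altogether, and how many times it must be applied. Under positivity, we give an explicit identity that expresses joint distributions of potential outcomes as signed sums of partially abducted probabilities. In Markovian models, one round of partial abduction therefore determines every counterfactual. In Semi-Markovian models one round can fail, and we find the exact number needed. It is the least number of colors for the directed edges of the causal diagram such that $A\to B$ and $B\to C$ differ in color whenever a bidirected path joins $B$ and $C$. This holds for variables with at least three values, in a class of models that includes all positive models with finite exogenous domains. Consequently, $\lceil\log_2 n\rceil$ rounds suffice for $n$ variables and are sometimes necessary, and deciding whether three rounds suffice is NP-complete.

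## 1 Introduction

The distinction between observing and intervening is the starting point of causal inference. Observing updates the distribution of the exogenous variables, while intervening replaces structural equations. Pearl's procedure for counterfactuals uses both operations [14], and the three layers of the causal hierarchy reflect the ways of combining them [2].

Plečko and Bareinboim [15] proposed an operation of the first kind that can imitate the second. For a set $S$ of exogenous variables and evidence $E$, their *partially abducted* (PA) probability is

$$P(y\mid E^{S})=\sum_{s}P(s)\,P(y\mid E,s). \tag{1}$$

They showed that a suitable $S$ turns $P(y\mid x^S)$ into $P(y\mid do(x))$, and used intermediate choices of $S$ to decompose spurious effects. Their Table 1 also lists the counterfactual layer among those the procedure reaches, although they derive no cross-world probability from it.

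That entry raises a question. A PA probability concerns a single world, whose equations are never modified. *Do such probabilities determine all counterfactuals?* The output of partial abduction is again a causal model, so the operation can be repeated. *If one round is not enough, how many are needed?* The identification results of [15] treat PA probabilities as unknowns. We treat them as given, in order to measure what the operation can express.

Formula (1) has relatives in imaging [6, 8] and in the cut distributions of modular Bayesian inference [10]. The closest causal work is on backtracking counterfactuals [20], which also keep the equations fixed. In particular, de Aguas and Jullum [4] pin a subset of the exogenous variables and give sufficient conditions for the resulting query to have a policy representation. Backtracking takes a joint distribution over two worlds as its primitive, whereas partial abduction outputs a distribution over one. Raghavan and Bareinboim [16] characterize the counterfactuals that can be sampled by physical actions. To our knowledge, neither of our two questions has been studied. Our contributions are as follows.

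(i) We express joint distributions of potential outcomes as signed sums of PA probabilities, under arbitrary confounding (Thm. 1). This settles the Markovian case (Cor. 1).

(ii) We show that $d$ rounds, each designed to mimic interventions on one set of variables, recover the joint responses to interventions on all $2^d$ unions of these sets (Thm. 2).

(iii) We prove a matching lower bound (Thm. 3). The number of rounds needed to recover all counterfactuals is thus exactly an edge-coloring number of the diagram (Thm. 4). Recovery in this number of rounds is stable (Cor. 2).

## 2 Preliminaries

A causal diagram $\mathcal G$ has vertices $V=\{V_1,\dots,V_n\}$, listed in topological order, together with directed and bidirected edges. Each $V_i$ has a fixed finite domain with at least two values, and $\mathcal V$ denotes the set of joint configurations. A *root* is a variable with no parent in $V$. A *district* is a connected component of the bidirected part of $\mathcal G$ [19].

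A structural causal model compatible with $\mathcal G$ has mutually independent exogenous variables $U$. There is one *private* variable $U_i$ for each $V_i$ and one *shared* variable $U_e$ for each bidirected edge $e$. Their domains are arbitrary, and we write $L$ for the set of shared variables. The equations are

$$V_i\gets f_i\big(pa_i,\,U_i,\,(U_e)_{e\ni V_i}\big).$$

The model is Markovian if $L=\emptyset$, and Semi-Markovian in general.

Fixing the exogenous arguments of $f_i$ gives the *response function* $R_i$, a random map from parent configurations to values of $V_i$ [1]. Every potential response $V_x$ is a function of $R=(R_1,\dots,R_n)$, and every entry of $R$ is a potential response. Knowing all counterfactual distributions (Layer 3) is therefore the same as knowing the law of $R$. The $R_i$ are independent given $L$, and the vectors $R_D$ of distinct districts $D$ are independent.

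**Definition 1 (Positive and Regular Models).** A model is *positive* if $P(R_i(pa_i)=v_i\mid L)>0$ almost surely for all $i,pa_i,v_i$. It is *$\delta$-regular* if it is positive and, almost surely, every probability $P(R_i=r_i\mid L)$ is either $0$ or at least $\delta$. It is *regular* if it is $\delta$-regular for some $\delta>0$.

Every positive model with finite exogenous domains is regular. Some positivity assumption is unavoidable for our questions (Appendix B.1).

### 2.1 Partial Abduction

Let $Q$ be a distribution of $U$, let $S\subseteq U$, and let $\lambda:\mathcal V\to[0,\infty)$. Partial abduction with *frozen set* $S$ and likelihood $\lambda$ replaces $Q$ by

$$dQ'=\frac{\lambda(V)}{\mathbb E_Q[\lambda(V)\mid S]}\,dQ, \tag{2}$$

provided that the denominator is $Q$-almost surely positive. For $Q=P$ and $\lambda=\mathbb 1_E$, this is Def. 1 of [15] and yields (1).

A general $\lambda$ is virtual evidence [13]. It amounts to applying the same definition to a noisy reading of $V$ whose own noise is never frozen. The case $S=\emptyset$ is ordinary abduction.

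PA probabilities are in general not functions of the observational distribution. Recovering counterfactuals from them therefore does not conflict with the hierarchy theorem of [2].

## 3 Foundations of Counterfactual Inference without Action

We begin with an example in which disjunctive evidence reveals a cross-world probability.

**Example 1 (Probability of Necessity).** Let $X$ and $Y$ be binary variables in a positive model, with arbitrary confounding. Freeze everything except the private variable of $X$, and call this set $S$. Given $S$, the responses $Y_{x_0},Y_{x_1}$ are fixed, and $p=P(x_1\mid S)$ lies in $(0,1)$.

Consider the evidence "$x_0$ or $y_1$". If $Y_{x_1}=y_0$, it is equivalent to $x_0$. If $Y_{x_1}=y_1$, it is certain, and $x_0$ retains probability $1-p$. Averaging over $S$ gives

$$P\big(x_0,y_0\mid x_0^{S}\big)-P\big(x_0,y_0\mid (x_0\vee y_1)^{S}\big)=\mathbb E\big[p\,\mathbb 1\{Y_{x_0}=y_0,Y_{x_1}=y_1\}\big]=P(Y_{x_0}=y_0,x_1,y_1).$$

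Dividing by $P(x_1,y_1)$ gives the probability of necessity. Observations and experiments together only bound this quantity in general [18].

The same mechanism works for any number of worlds. All proofs are in Appendix A.

**Theorem 1 (Potential Outcomes from PA Probabilities).** In a positive model, let $X,Y\subseteq V$ be disjoint and nonempty, and let $S=U\setminus\{U_i:V_i\in X\}$. Take distinct values $x_1,\dots,x_k$ of $X$ and any values $y_1,\dots,y_k$ of $Y$. Define the events

$$E_{j,I}=\{X=x_j\}\cup\bigcup_{i\in I}\{X=x_i,\,Y=y_i\}.$$

Then

$$P(Y_{x_1}=y_1,\dots,Y_{x_k}=y_k)=\sum_{j=1}^k\ \sum_{I\subseteq[k]\setminus\{j\}}(-1)^{|I|}\,P\big(x_j,y_j\mid E_{j,I}^{\,S}\big). \tag{3}$$

The inner sums have the form of the Block–Marschak polynomials of choice theory [3]. Each of them depends on the latent propensities $P(x_i\mid S)$, and this dependence cancels in the sum over $j$.

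### 3.1 Iterated Partial Abduction and Prediction

All worlds in (3) intervene on the same set $X$. To relate different intervention sets, we repeat the operation.

**Algorithm 1 (Iterated Partial Abduction and Prediction).** Fix a *schedule* $(S_1,\dots,S_d)$ of subsets of $U$, and start from $Q=P$.

(i) **Partial abduction.** In round $j=1,\dots,d$, apply (2) with frozen set $S_j$ and a likelihood of one's choice. Ordinary abductions may be inserted before or after any round.

(ii) **Prediction.** Return the probability of an event in $\mathcal V$ under the final $Q$ and the original equations.

A run of the algorithm, with its likelihoods and final event specified, is a *query of depth $d$*. Depth $0$ is the observational layer. A constant likelihood makes a round void, so each depth contains the previous one.

**Definition 2 (Recovery and Abduction Depth).** A family of queries *recovers* a quantity in a class of models if any two models in the class that give the same answers also agree on that quantity. The *abduction depth* of $\mathcal G$ is the least $d$ such that the queries of depth $d$ recover Layer 3 in the regular models compatible with $\mathcal G$.

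Call a schedule *standard* if every $S_j$ contains $L$. A standard schedule is described by its *free sets* $T_j=\{V_i:U_i\notin S_j\}$.

**Proposition 1 (One Intervention Set per Round).** In positive models, the queries with a standard schedule recover the joint law of $V$ and all responses $V_t$, where $t$ ranges over the assignments to each of $T_1,\dots,T_d$.

Taking $T_j=\{V_1,\dots,V_j\}$ for $j<n$ reveals every entry of every response function. Hence $n-1$ rounds recover Layer 3 in all positive models, which answers the first question. We next determine the optimal number of rounds.

## 4 Non-parametric Recovery of Counterfactuals

### 4.1 Recovery in the Markovian Case

In a Markovian model the $R_i$ are independent. The law of $R_i$ is observational when $V_i$ is a root. Otherwise it is given by (3), with $Y=V_i$ and $x_1,\dots,x_k$ listing the configurations of its parents. This proves the following.

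**Corollary 1 (Markovian Recovery).** In positive Markovian models with a given diagram, the probability of each counterfactual event is a fixed polynomial, with integer coefficients, in probabilities of the form (1).

### 4.2 Recovery in Semi-Markovian Models

Under confounding we need the joint law of the response functions in a district, and an edge $B\to C$ inside a district creates a conflict. To see all of $R_B$, we must freeze $U_B$. To see all of $R_C$, we must let $U_B$ vary.

It might seem that each variable needs a round in which it is frozen and all its parents are free. The next theorem shows that the parents can be freed in *different* rounds.

**Theorem 2 (Closure under Unions).** In regular models, the queries with a standard schedule recover the joint law of all responses $V_t$, where $t$ ranges over the assignments to each of the sets

$$T_J=\bigcup_{j\in J}T_j,\qquad J\subseteq[d].$$

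The reason is that rounds pass information to each other. The weight that one round gives a unit depends on the configurations the unit could reach by changing its free variables. A later round compares units that differ in other variables, and so it detects these weights.

**Definition 3 (Separated Edge).** A schedule *separates* the edge $A\to B$ if some $S_j$ contains $U_B$ and does not contain $U_A$.

Suppose that a standard schedule separates every edge into $B$, and put $J=\{j:U_B\in S_j\}$. Then $T_J$ contains all parents of $B$ and excludes $B$, so the responses in Thm. 2 determine $R_B$. A standard schedule that separates every edge with its head in a district $D$ therefore recovers the law of $R_D$.

Separation is also necessary, even for schedules that are not standard.

**Theorem 3 (Necessity of Separation).** Suppose that every variable has at least three values, and let $D$ be a district of $\mathcal G$. There are two positive models compatible with $\mathcal G$, with finite exogenous domains, such that:

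(i) their laws of $R_D$ differ;

(ii) they agree on every query whose schedule fails to separate some edge with its head in $D$.

The same pair of models works for all these schedules, so pooling the answers from many schedules does not help. It remains to count the rounds needed to separate all edges into a district.

**Definition 4 (District Edge Coloring).** A coloring of the directed edges of $\mathcal G$ is *admissible* if $A\to B$ and $B\to C$ have different colors whenever $B$ and $C$ lie in the same district. Let $\kappa(\mathcal G)$ be the least number of colors in an admissible coloring, with $\kappa(\mathcal G)=0$ if there are no directed edges.

When there is a single district, $\kappa$ is the arc-chromatic number studied by Harner and Entringer [7] and by Poljak and Rödl [11]. We can now state the main result.

**Theorem 4 (Exact Abduction Depth).** The abduction depth of $\mathcal G$ is at most $\kappa(\mathcal G)$. If every variable has at least three values, it equals $\kappa(\mathcal G)$.

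Equality can fail for binary variables (Appendix B.2). Approximate recovery requires only finitely many queries, chosen without knowledge of the exogenous domains.

**Corollary 2 (Stable Recovery).** Fix $\mathcal G$, a counterfactual event, and $\delta,\varepsilon>0$. There is a polynomial in finitely many queries of depth $\kappa(\mathcal G)$ whose value is within $\varepsilon$ of the probability of the event, in every $\delta$-regular model compatible with $\mathcal G$.

## 5 The Depth of Particular Diagrams

Thm. 4 turns questions about the expressive power of partial abduction into coloring problems.

**Corollary 3.** Suppose that every variable has at least three values.

(i) One round suffices if and only if no directed edge joins two non-root variables of the same district. In that case one round suffices in all positive models.

(ii) If the longest directed path has $h$ vertices, then $\lceil\log_2h\rceil$ rounds suffice. A diagram with one district and all edges $V_i\to V_k$, $i<k$, has depth exactly $\lceil\log_2n\rceil$.

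(iii) Deciding whether a diagram has abduction depth at most three is NP-complete.

By (ii), depth $d+1$ is strictly more expressive than depth $d$, for every $d$. By (i), one round suffices for the bow diagram, the front-door diagram and the COMPAS diagram of [15]. The instrumental diagram, $Z\to X\to Y$ with $X\leftrightarrow Y$, needs two.

**Example 2 (Four Variables in Two Rounds).** Take the complete diagram on $V_1,\dots,V_4$, with one district, and the free sets $T_1=\{V_1,V_2\}$ and $T_2=\{V_1,V_3\}$. Responses to $T_1$ reveal $R_3$, and responses to $T_2$ reveal $R_2$. Neither round frees all three parents of $V_4$. Nevertheless, Thm. 2 supplies the responses to $T_1\cup T_2$, and hence $R_4$, jointly with $R_1,R_2,R_3$.

## 6 Conclusions

Under positivity, iterated partial abduction determines every counterfactual distribution without modifying a structural equation. One round suffices in Markovian models, through an explicit formula (Thm. 1). In regular Semi-Markovian models with at least three values per variable, the exact number of rounds is $\kappa(\mathcal G)$ (Thm. 4).

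Two cases remain open. We have not determined the exact depth when binary variables are present. For positive models without regularity, we have not determined whether $\kappa(\mathcal G)$ rounds always suffice when $\kappa(\mathcal G)\ge2$. The lower bound and Prop. 1 still apply to those models.

## References

[1] A. Balke and J. Pearl. Counterfactual probabilities: computational methods, bounds and applications. *UAI*, 1994.

[2] E. Bareinboim, J. Correa, D. Ibeling and T. Icard. On Pearl's hierarchy and the foundations of causal inference. In *Probabilistic and Causal Inference: The Works of Judea Pearl*, 2022.

[3] H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, 1960.

[4] J. de Aguas and M. Jullum. Scope-restricted backtracking counterfactuals. arXiv:2610.08017, 2026.

[5] J. Fox, K. Kim, S. Ryan and P. Bajari. The random coefficients logit model is identified. *Journal of Econometrics*, 2012.

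[6] P. Gärdenfors. Imaging and conditionalization. *Journal of Philosophy*, 1982.

[7] C. C. Harner and R. C. Entringer. Arc colorings of digraphs. *Journal of Combinatorial Theory, Series B*, 1972.

[8] D. Lewis. Probabilities of conditionals and conditional probabilities. *Philosophical Review*, 1976.

[9] M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1976.

[10] M. Plummer. Cuts in Bayesian graphical models. *Statistics and Computing*, 2015.

[11] S. Poljak and V. Rödl. On the arc-chromatic number of a digraph. *Journal of Combinatorial Theory, Series B*, 31:190–198, 1981.

[12] W. Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill, 1987.

[13] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[14] J. Pearl. *Causality*. Cambridge University Press, 2000.

[15] D. Plečko and E. Bareinboim. A causal framework for decomposing spurious variations. *NeurIPS*, 2023. Numbering refers to arXiv:2306.05071.

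[16] A. Raghavan and E. Bareinboim. Counterfactual realizability. *ICLR*, 2025.

[17] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

[18] J. Tian and J. Pearl. Probabilities of causation: bounds and identification. *UAI*, 2000.

[19] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

## A Theorem and Proposition Proofs

### A.1 Proof of Thm. 1

Given $S$, every response $V_x$ is fixed, because its equations involve no private variable of $X$. The event $X=x$ occurs exactly when each variable in $X$, evaluated at its parent values in $V_x$, returns the value prescribed by $x$. By positivity and the independence of the private variables, $p_i=P(X=x_i\mid S)>0$. In particular, all terms of (3) are defined.

Put $\chi_i=\mathbb 1\{Y_{x_i}=y_i\}$. By consistency,

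$$P(x_j,y_j\mid E_{j,I},S)=\frac{\chi_jp_j}{p_j+\sum_{i\in I}\chi_ip_i}=\chi_j\int_0^\infty p_je^{-zp_j}\prod_{i\in I}e^{-z\chi_ip_i}\,dz.$$

Since $1-e^{-z\chi_ip_i}=\chi_i(1-e^{-zp_i})$, the alternating sum over $I$ equals

$$\Big(\prod_{i=1}^k\chi_i\Big)\int_0^\infty p_je^{-zp_j}\prod_{i\ne j}(1-e^{-zp_i})\,dz.$$

The sum of these integrands over $j$ is the derivative of $\prod_i(1-e^{-zp_i})$, so the integrals add up to $1$. Taking expectations over $S$ proves (3). ∎

### A.2 Proof of Prop. 1

We first put the queries in a convenient form. Fix a schedule. Let $\theta=(\alpha_j,\beta_j)_{j\le d}$ be a list of strictly positive functions on $\mathcal V$, and define

$$W_0=1,\qquad W_j=W_{j-1}\,\frac{\mathbb E[W_{j-1}\alpha_j(V)\mid S_j]}{\mathbb E[W_{j-1}\beta_j(V)\mid S_j]}. \tag{4}$$

For fixed $\theta$, each $W_j$ lies between two positive constants. We may also write

$$W_j=W_{j-1}\frac{\langle\alpha_j,\tau_j\rangle}{\langle\beta_j,\tau_j\rangle},\qquad\text{where}\quad \tau_j(v)=\frac{\mathbb E[W_{j-1}\mathbb 1\{V=v\}\mid S_j]}{\mathbb E[W_{j-1}\mid S_j]}. \tag{5}$$

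The random probability vector $\tau_j$ depends only on the parameters $\theta_{<j}$ of earlier rounds.

**Lemma 1.** Each $m_j(v)=\mathbb E[W_j\mathbb 1\{V=v\}]$ is a polynomial in queries with the given schedule. Its coefficients depend only on $\theta$.

*Proof.* We show by induction that, in addition, the first $j$ rounds can produce the distribution proportional to $W_j\,dP$. Both claims are clear for $j=0$.

Start from the distribution proportional to $W_{j-1}\,dP$. Ordinary abduction with $\alpha_j$ gives the density $W_{j-1}\alpha_j(V)/z_j$, where $z_j=\sum_v\alpha_j(v)m_{j-1}(v)$. By (2), partial abduction with $S_j$ and likelihood $\beta_j/\alpha_j$ then gives the density $W_j\beta_j(V)/z_j$.

If the remaining rounds are void, the predicted probability of $v$ is $\beta_j(v)m_j(v)/z_j$. Multiplying it by $z_j/\beta_j(v)$ gives $m_j(v)$. An ordinary abduction with $1/\beta_j$ produces the distribution proportional to $W_j\,dP$. ∎

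For a tuple $r$ of response functions, write $V(r)$ for the configuration it generates. For $T\subseteq V$, define

$$\Gamma(r,T)=\{v\in\mathcal V:\ v_i=r_i(pa_i(v))\text{ for all }V_i\notin T\}.$$

For each assignment $t$ to $T$, this set has exactly one element that extends $t$, namely the response $V_t$. So $\Gamma(R,T)$ encodes all responses to interventions on $T$, and its cardinality does not depend on $R$.

*Proof of the proposition.* Choose sets $C_j\subseteq\mathcal V$, and take $\alpha_j=1$ and $\beta_j=1+s_j\mathbb 1_{C_j^c}$ with $s_j>0$. Then

$$W_j=\frac{W_{j-1}}{1+s_j\tau_j(C_j^c)}\in(0,1].$$

By positivity, the conditional law of $V$ given $S_j$ has support $\Gamma(R,T_j)$. Since $W_{j-1}>0$, the vector $\tau_j$ has the same support. Let $s_d\to\infty$, then $s_{d-1}\to\infty$, and so on. By dominated convergence, the iterated limit of $m_d(v)$ is

$$P\big(V=v,\ \Gamma(R,T_j)\subseteq C_j\text{ for all }j\big).$$

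When $C_j$ is a possible value of $\Gamma(R,T_j)$, the inclusion is an equality. Lemma 1 finishes the proof. ∎

### A.3 Proof of Thm. 2

We represent each model by a measure on a common compact space. We then show that the queries determine the masses of the cells of a certain finite partition of this space. Finally, we show that all the sets $\Gamma(r,T_J)$ are constant on each cell.

**States.** Fix $\delta>0$. Call a set $\Sigma_i$ of response functions for $V_i$ *full* if, at each parent configuration, every value is attained by some member of $\Sigma_i$. A *state* is a pair $\omega=(q,r)$ such that, for each $i$:

- $q_i$ is a distribution on the response functions of $V_i$, whose support $\Sigma_i$ is full;
- all nonzero masses of $q_i$ are at least $\delta$;
- $r_i\in\Sigma_i$.

The *pattern* of the state is $(\Sigma,r)$, where $\Sigma=\prod_i\Sigma_i$. There are finitely many patterns, and the states with a given pattern form a compact polytope. The space $\Omega$ of states is the disjoint union of these polytopes.

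A $\delta$-regular model defines a random state, with $q_i=P(R_i=\cdot\mid L)$ and $r=R$. The *$j$-fiber* of a state is

$$F_j=\{\tilde r\in\Sigma:\ \tilde r_i=r_i\text{ for all }V_i\notin T_j\}.$$

Since $L\subseteq S_j$, conditional expectation given $S_j$ acts on bounded functions of the state as the operator

$$(A_j\phi)(q,r)=\sum_{\tilde r\in F_j}\Big(\prod_{V_i\in T_j}q_i(\tilde r_i)\Big)\phi(q,\tilde r).$$

Thus (4) and (5) define continuous functions $W_j,\tau_j$ on $\Omega$ that do not depend on the model. The coefficients in $A_j$ sum to one and are at least $\delta^n$. For $\phi\ge0$ this gives

$$\delta^n\max_{F_j}\phi\ \le\ A_j\phi\ \le\ \max_{F_j}\phi. \tag{6}$$

Fullness also gives, for every $T\subseteq V$,

$$\Gamma(r,T)=\{V(\tilde r):\ \tilde r\in\Sigma,\ \tilde r\text{ agrees with }r\text{ outside }T\}. \tag{7}$$

**Test sets.** Given exponents $a_j,b_j:\mathcal V\to\mathbb Z$, define integer-valued functions of the pattern by $H_0=0$ and

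$$H_j=H_{j-1}+\max_{F_j}\big(H_{j-1}+a_j(V)\big)-\max_{F_j}\big(H_{j-1}+b_j(V)\big). \tag{8}$$

This recursion tracks orders of magnitude in (4). A *test set of level $j$* is a set of the form

$$Z=\{\omega:\ \text{every maximizer }\tilde r\text{ of }H_{j-1}\text{ on }F_j\text{ has }V(\tilde r)\in C\},$$

for some exponents and some $C\subseteq\mathcal V$. Membership in $Z$ depends only on the pattern, so there are finitely many test sets.

Let $\nu$ be a finite signed Borel measure on $\Omega$. Call a Borel set $B$ *$j$-null* if $\int_BW_j\,d\nu=0$ for all $\theta$. Taking $\alpha_j=\beta_j$ shows that a $j$-null set is $(j-1)$-null. A $0$-null set satisfies $\nu(B)=0$.

**Lemma 2 (Splitting).** If $B$ is $j$-null and $Z$ is a test set of level $j$, then $B\cap Z$ and $B\setminus Z$ are $j$-null.

*Proof. Step 1: moments.* This step is of the kind used to identify mixed logit models [5]. Fix $\theta_{<j}$. Take $\alpha_j=1$ and $\beta_j=1-zg$, where $g\in\mathbb R^{\mathcal V}$ and $|z|$ is small. By (5),

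$$0=\sum_{m\ge0}z^m\int_B\langle g,\tau_j\rangle^m\,W_{j-1}\,d\nu.$$

Every coefficient vanishes. Powers of linear forms span the polynomials, and these are dense in the continuous functions on the simplex. Hence the image of the signed measure $\mathbb 1_BW_{j-1}\,d\nu$ under $\tau_j$ is zero. In other words,

$$\int_B\psi(\tau_j)\,W_{j-1}\,d\nu=0\quad\text{for every bounded Borel }\psi. \tag{9}$$

*Step 2: reading $Z$ from $\tau_j$.* Let $a_l,b_l$ and $C$ define $Z$. For $s>1$, let $O_s$ be the nonempty open box of parameters $\theta_{<j}$ satisfying

$$s^{a_l(v)}<\alpha_l(v)<2s^{a_l(v)},\qquad s^{b_l(v)}<\beta_l(v)<2s^{b_l(v)}\qquad(l<j,\ v\in\mathcal V).$$

Put $K_0=1$ and $K_l=2\delta^{-n}K_{l-1}^3$. Induction using (4), (6) and (8) gives

$$K_l^{-1}s^{H_l}\le W_l\le K_ls^{H_l}\qquad(l<j)$$

throughout $O_s\times\Omega$. Let $K=\delta^{-n}K_{j-1}^2$. Since $H_{j-1}$ is integer-valued, (6) yields

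$$\tau_j(C^c)\le K/s\ \text{ on }Z,\qquad \tau_j(C^c)\ge1/K\ \text{ outside }Z.$$

Fix $s>K^2$. For every $\theta_{<j}\in O_s$, we then have $Z=\{\tau_j(C^c)<1/K\}$ exactly. Apply (9) with

$$\psi(\tau)=\mathbb 1\{\tau(C^c)<1/K\}\,\frac{\langle\alpha_j,\tau\rangle}{\langle\beta_j,\tau\rangle}.$$

It follows that $\int_{B\cap Z}W_j\,d\nu=0$ for all $\theta_{<j}\in O_s$ and all positive $\alpha_j,\beta_j$.

*Step 3: analytic continuation.* The set $B\cap Z$ does not depend on $\theta$. On each pattern, $W_j$ is built from $q$ and $\theta$ by finitely many arithmetic operations. At any positive $\theta$, all denominators are positive and continuous on the compact space $\Omega$. They therefore stay away from zero on a complex neighborhood of $\theta$, uniformly over $\Omega$.

Hence $\theta\mapsto\int_{B\cap Z}W_j\,d\nu$ is real analytic on the positive orthant. By Step 2 it vanishes on a nonempty open set, so it vanishes everywhere. Thus $B\cap Z$ is $j$-null, and so is $B\setminus Z$ by subtraction. ∎

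**Lemma 3 (Relay).** Suppose that states $(q,r)$ and $(q',r')$ satisfy $V(r)=V(r')$ and belong to the same test sets. Then $\Gamma(r,T_J)=\Gamma(r',T_J)$ for every $J\subseteq[d]$.

*Proof.* Let $\Sigma,\Sigma'$ be the supports of the two states. Suppose that the conclusion fails, and choose a failing $J$ that is minimal under inclusion. It is nonempty, because $\Gamma(r,\emptyset)=\{V(r)\}$. Exchanging the states if necessary, pick

$$v^*\in\Gamma(r,T_J)\setminus\Gamma(r',T_J).$$

We construct a test set that distinguishes the two states.

Give zero exponents to the rounds outside $J$, so that they leave $H$ unchanged. Renumber the rounds in $J$ as $1,\dots,k$, keeping their order. By minimality, each $T_j$ contains a variable $M_j$ that lies in none of the other $k-1$ free sets.

By (7), some $r^*\in\Sigma$ agrees with $r$ outside $T_J$ and has $V(r^*)=v^*$. Define nested sets

$$C_j=\Gamma(r^*,T_1\cup\dots\cup T_j),\qquad\{v^*\}=C_0\subseteq C_1\subseteq\dots\subseteq C_k.$$

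Put $r^{(k)}=r$. Obtain $r^{(j-1)}$ from $r^{(j)}$ by replacing its coordinates in $T_j$ with those of $r^*$. Then $r^{(0)}=r^*$. We use two facts.

**(a)** In $\Sigma$, the $j$-fiber of $r^{(j)}$ contains $r^{(j-1)}$, and all configurations it generates lie in $C_j$. Indeed, all its points agree with $r^*$ outside $T_1\cup\dots\cup T_j$.

**(b)** Every $j$-fiber, of any state, generates a configuration outside $C_{j-1}$. To see this, take any point of the fiber, and let $pa$ be the parent values it generates for $M_j$. By fullness, we can replace its $M_j$-coordinate with a function that differs from $r^*_{M_j}$ at $pa$. The new point is in the same fiber and still generates $pa$. Its configuration violates the equation that $C_{j-1}$ imposes on $M_j$.

If $k=1$, use the level-$1$ test set with $C=\mathcal V\setminus\{v^*\}$. Since $H_0=0$, it contains $(q',r')$ and excludes $(q,r)$, by (7). This is a contradiction.

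Now let $k\ge2$ and $N=2^k$. Choose the exponents

$$a_1=\mathbb 1_{C_0\cup C_1^c},\qquad b_1=\mathbb 1_{C_1^c},$$

$$a_j=N\mathbb 1_{C_j^c},\qquad b_j=N\mathbb 1_{C_j^c}-N\mathbb 1_{C_{j-1}}\qquad(2\le j<k).$$

We claim that, at every state,

$$H_1=\mathbb 1\{v^*\in V(F_j)\subseteq C_1\}\Big|_{j=1},\qquad H_j=H_{j-1}+\mathbb 1\{V(F_j)\subseteq C_j\}\max_{F_j}H_{j-1}\quad(2\le j<k). \tag{10}$$

We also claim that $0\le H_j\le2^{j-1}$, and that $H_j=0$ at points whose configuration is outside $C_j$.

For $j=1$ these claims follow directly from (8). For $j\ge2$, assume them for $j-1$ and distinguish two cases.

- Suppose that $F_j$ generates a configuration outside $C_j$. At such points $H_{j-1}=0$, and everywhere $H_{j-1}<N$. Both maxima in (8) therefore equal $N$, and $H_j=H_{j-1}$.
- Suppose that $V(F_j)\subseteq C_j$. The first maximum is $\max_{F_j}H_{j-1}$. In the second, points with configuration in $C_{j-1}$ contribute negative values, and the other points contribute $0$. Points of the latter kind exist by (b), so the second maximum is $0$.

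This proves (10), and the other two claims follow from it.

Now consider the level-$k$ test set $Z$ with $C=C_{k-1}$.

For the first state, (a) and (10) give $H_j(\Sigma,r^{(j)})\ge1$ for $j=1,\dots,k-1$, by induction. The $k$-fiber of $r$ contains $r^{(k-1)}$, so the maximum of $H_{k-1}$ on it is positive. Positive values occur only at configurations in $C_{k-1}$. Hence $(q,r)\in Z$.

For the second state, consider the points of $\Sigma'$ that agree with $r'$ outside $T_J$. They form a union of $j$-fibers for each $j\le k$, and none of them generates $v^*$. By (10), all of $H_1,\dots,H_{k-1}$ vanish at these points. Every point of the $k$-fiber of $r'$ is therefore a maximizer, and by (b) one of them has its configuration outside $C_{k-1}$. Hence $(q',r')\notin Z$, a contradiction. ∎

*Proof of the theorem.* Suppose that a finite signed measure $\nu$ on $\Omega$ satisfies

$$\int W_d\,\mathbb 1\{V=v\}\,d\nu=0\quad\text{for all }\theta\text{ and }v. \tag{11}$$

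The sets $\{V=v\}$ then partition $\Omega$ into $d$-null cells. Split the cells by each test set of level $d$ in turn. By Lemma 2 they remain $d$-null, and hence they are $(d-1)$-null. Split them next by the test sets of level $d-1$, and continue down to level $1$.

Every final cell $B$ has $\nu(B)=0$. By Lemma 3, the list $(\Gamma(r,T_J))_{J\subseteq[d]}$ is constant on each final cell. So (11) implies

$$\nu(B)=0\quad\text{for every event }B\text{ determined by }(\Gamma(r,T_J))_{J\subseteq[d]}. \tag{12}$$

Finally, take two regular models that give the same answers. Choose a $\delta$ valid for both, and let $\nu$ be the difference of the laws of their states. Lemma 1 gives (11), and (12) is the assertion of the theorem. ∎

### A.4 Proof of Thm. 3

We hide a bit in a parity over the district, a device familiar from the hedge construction [17]. Each non-root variable then splits its share of the parity between two entries of its response function. The two entries can be compared only if all edges into that variable are separated.

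**The models.** Label two values of each variable $0$ and $1$. Let every shared variable be a fair bit. The private variable $U_i=(c_i,\xi_i,\eta_i,o_i)$ has independent components:

- $c_i$ and $\eta_i$ are fair bits;
- $o_i$ is uniform on the values of $V_i$ other than $0$ and $1$;
- $\xi_i$ is a fair bit if $V_i$ is not a root, and is $\mathrm{Bernoulli}(1/4)$ if it is.

In the model $\mathcal N^0$, put $h_i=\bigoplus_{e\ni V_i}U_e$. For a variable $Y\in D$, the model $\mathcal N^Y$ uses the same bits $h_i$, except that $h_Y$ is flipped. In all these models, a root has $\sigma_i=\xi_i\oplus h_i$, and a non-root has

$$\sigma_i(pa_i)=\begin{cases}\xi_i\oplus h_i&\text{if all parents equal }0,\\ \xi_i&\text{if all parents equal }1,\\ \eta_i&\text{otherwise.}\end{cases}$$

Set $V_i\gets c_i$ if $\sigma_i=1$, and $V_i\gets o_i$ if $\sigma_i=0$.

For fixed $L$ and fixed parent values, $\sigma_i$ is non-degenerate and independent of $(c_i,o_i)$. The models are therefore positive. Fix $Y_0\in D$. We show that $\mathcal N^0$ and $\mathcal N^{Y_0}$ have the required properties.

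**The counterfactuals differ.** The function $\sigma_i$ can be read from $R_i$, since $\sigma_i=1$ exactly where $R_i$ takes a value in $\{0,1\}$. For a non-root, put $\pi_i=\sigma_i(\mathbf 0)\oplus\sigma_i(\mathbf 1)=h_i$. For a root, put $\pi_i=\sigma_i=\xi_i\oplus h_i$.

The parity $\pi=\bigoplus_{V_i\in D}\pi_i$ is a function of $R_D$, and each shared bit of $D$ occurs in it twice. If $D$ contains $m$ roots, then $\mathbb E[(-1)^\pi]$ equals $2^{-m}$ in $\mathcal N^0$ and $-2^{-m}$ in $\mathcal N^{Y_0}$. This proves (i).

**The queries agree.** Consider two of our models, with solution maps $V(u)$ and $V'(u)$, and fix a schedule. Suppose that a probability-preserving bijection $\varphi$ of the exogenous space satisfies

$$V'(\varphi(u))=V(u),\qquad u_{S_j}=\tilde u_{S_j}\iff\varphi(u)_{S_j}=\varphi(\tilde u)_{S_j}\quad\text{for all }j. \tag{13}$$

Then $\varphi$ matches the strata over which the denominator of (2) is computed. So the relation $Q'(\varphi(u))=Q(u)$ is preserved by every round and by every ordinary abduction. A query is defined in one model exactly when it is defined in the other, and the answers are equal.

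For any $Y\in D$, flip the shared bits along a bidirected path from $Y_0$ to $Y$. If $Y\neq Y_0$, this changes $\bigoplus_{e\ni V_i}U_e$ exactly at the two endpoints. The map acts on each coordinate separately, so it satisfies (13) for $\mathcal N^{Y_0}$ and $\mathcal N^Y$ under every schedule.

Now suppose that the schedule does not separate $M\to Y$, where $Y\in D$. Let $\varphi$ flip $\xi_Y$ when $c_M=0$, and change nothing else. Since $Y$ is not a root, $\xi_Y$ is fair, so $\varphi$ is a probability-preserving involution. Every $S_j$ that contains $U_Y$ also contains $U_M$, which gives the second condition in (13).

For the first condition, compare $\mathcal N^0$ at $u$ with $\mathcal N^Y$ at $\varphi(u)$. Only the equation for $Y$ needs checking.

- If $c_M=0$, then $M\ne1$, so the all-ones entry of $\sigma_Y$ is not used. In the all-zeros entry, the flips of $\xi_Y$ and $h_Y$ cancel.
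- If $c_M=1$, then $M\ne0$, so the only entry that involves $h_Y$ is not used. Also $\xi_Y$ is unchanged.

Thus $\mathcal N^0$, $\mathcal N^Y$ and $\mathcal N^{Y_0}$ agree on all queries with this schedule. This proves (ii). ∎

### A.5 Proof of Thm. 4

*Upper bound.* Take an admissible coloring with $d=\kappa(\mathcal G)$ colors. For each district $D$, use the standard schedule

$$S_j=L\cup\{U_B:\ B\in D\text{ is the head of an edge of color }j\}.$$

Let $A\to B$ have color $j$, with $B\in D$. Then $U_B\in S_j$. If $U_A$ were also in $S_j$, then $A$ would lie in $D$ and be the head of an edge of color $j$, contrary to admissibility. The schedule therefore separates every edge with its head in $D$.

By Thm. 2 and the discussion after Def. 3, the schedule recovers the law of $R_D$. The law of $R$ is the product of these laws over the districts.

*Lower bound.* Let $d<\kappa(\mathcal G)$. Admissibility only constrains pairs of edges whose heads lie in the same district. So for some district $D$, the edges with heads in $D$ have no admissible coloring with $d$ colors.

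Suppose that a schedule of length $d$ separated all these edges. Color each edge by a round that separates it. The edges $A\to B$ and $B\to C$ cannot both receive color $j$, since that would require both $U_B\in S_j$ and $U_B\notin S_j$. The coloring would thus be admissible, a contradiction.

Every schedule of length $d$ therefore leaves some edge with its head in $D$ unseparated. The two models of Thm. 3 are regular, agree on all queries of depth $d$, and differ on Layer 3. ∎

### A.6 Proof of Cor. 2

Fix a district $D$, the schedule for $D$ from A.5, and a value $\bar r_D$. The indicator of $\{r_D=\bar r_D\}$ depends only on the pattern, so it is continuous on $\Omega$.

Since (11) implies (12), this indicator is annihilated by every finite signed measure that annihilates all the functions $W_d\mathbb 1\{V=v\}$. By the Riesz representation and Hahn–Banach theorems [12], it lies in the uniform closure of their linear span.

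Taking expectations and applying Lemma 1 approximates $P(R_D=\bar r_D)$ by a polynomial in finitely many queries. The error is arbitrarily small, uniformly over $\delta$-regular models. The probability of a counterfactual event is a finite sum of finite products of such terms. ∎

### A.7 Proof of Cor. 3

(i) One color is admissible exactly when there is no path $A\to B\to C$ with $B$ and $C$ in the same district. This is the stated condition. With one round, Prop. 1 gives the conclusion of Thm. 2, so the upper bound in A.5 holds without regularity.

(ii) We use the classical binary coloring (cf. [7]). Label each vertex by the number of edges on the longest directed path ending there. The labels lie in $\{0,\dots,h-1\}$ and increase along edges. Color each edge by the highest binary digit at which the labels of its endpoints differ. This digit is $0$ at the tail and $1$ at the head, so consecutive edges receive different colors.

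For the lower bound, take an admissible $d$-coloring of a diagram with one district. Let $\Phi(B)\subseteq[d]$ be the set of colors on the edges into $B$. Admissibility gives

$$\Phi(B)\not\subseteq\Phi(A)\quad\text{for every edge }A\to B. \tag{14}$$

In particular, adjacent vertices receive distinct sets. For the complete diagram this forces $2^d\ge n$.

(iii) An admissible coloring is a certificate, so the problem is in NP. For hardness, note that any assignment of sets satisfying (14) yields an admissible coloring: give $A\to B$ a color in $\Phi(B)\setminus\Phi(A)$.

We reduce from graph $3$-colorability, which is NP-complete [9]. Given an undirected graph, order its vertices, and add one new vertex before them and four after them. Join each new vertex to every other vertex, and orient all edges forward. Add a bidirected path through all vertices, so that there is one district.

If the graph is $3$-colorable, assign $\emptyset$ to the first vertex, and give each original vertex the singleton of its color. Assign $\{1,2\},\{1,3\},\{2,3\},\{1,2,3\}$ to the last four vertices, in that order. Then (14) holds, so $\kappa\le3$.

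Conversely, suppose that $\kappa\le3$. The five new vertices receive five distinct subsets of $[3]$, and no original vertex can receive any of these. The remaining three subsets give a proper coloring of the original graph. Thm. 4 completes the proof. ∎

## B Examples

### B.1 Positivity Cannot Be Dropped

Take the diagram with $X\to Y$ and $X\leftrightarrow Y$, and let $X\gets U_{XY}$ for a fair bit $U_{XY}$. In one model let $Y\gets X$, and in another let $Y\gets U_{XY}$.

The two models have the same exogenous distribution and the same solution map $u\mapsto V(u)$. They therefore agree on queries of every depth. The average effect of $X$ on $Y$ is $1$ in the first model and $0$ in the second.

### B.2 Binary Variables Can Need Fewer Rounds

The instrumental diagram, $Z\to X\to Y$ with $X\leftrightarrow Y$, has $\kappa=2$. We show that depth one suffices when all three variables are binary.

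By Prop. 1, the free set $\{X\}$ recovers the law of $(Z,X,R_Y)$. Since $Z$ is independent of $(R_X,R_Y)$, this gives $P(X_z=x,R_Y=r)$ for all $z,x,r$. The free set $\{Z\}$ recovers the law of $(R_X,R_Y\circ R_X)$, and in particular $P(X_{z=0}=0,X_{z=1}=1,R_Y=r)$.

For each $r$, we now know both margins and one cell of the $2\times2$ table $P(X_{z=0}=x,X_{z=1}=x',R_Y=r)$. These determine the table, and hence Layer 3. The requirement of three values in Thm. 4 therefore cannot be removed.
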